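# INTERNAL APPROXIMATION OF SADDLE POINTS IN BANACH SPACES: STABILITY WITHOUT AN INF–SUP CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $K$ be the Lagrangian of a proper, convex, lower semicontinuous function on a product of two arbitrary Banach spaces. Fix a separable family of linear perturbations (data) for which $K$ has saddle points. We construct one increasing sequence of products of polytopes that is stable for the whole family: the discrete solutions $z_n$ lie within $o(1+\|z_n\|)$ of exact saddle points whose data tend to the given datum. Hence they approach the solution set in norm at every well-posed datum of the family. Reflexivity, the approximation property, strong convexity and discrete inf–sup conditions are not needed, but uniqueness cannot replace well-posedness. For infinite-dimensional spaces, we show that Rademacher type determines the exponent in the worst-case size of approximations satisfying our stability estimate. Finally, for Lagrangians that are Lipschitz on bounded sets, we build stable sets from any dense hierarchy of finite-dimensional trial spaces.

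*2020 Mathematics Subject Classification.* 49J35, 90C25, 65J15, 46B07.

*Key words and phrases.* Saddle points, internal approximation, Galerkin method, backward stability, nonreflexive spaces, Rademacher type.

**• Introduction.** Convex duality describes a minimization problem on a Banach space $X$ by a perturbation function $F$ on $X\times Y$, or by its Lagrangian
$$K(x,y^*)=\inf_{u\in Y}\{F(x,u)-\langle u,y^*\rangle\}.$$
A discretization is normally meant to serve many right-hand sides $u\in Y$ and many linear costs $u^*\in X^*$. We call $b=(u^*,u)$ a *datum* and consider
$$\inf_{x\in X}\{F(x,u)-\langle x,u^*\rangle\}.\tag{$P_b$}$$
The pairs consisting of a solution and a multiplier of $(P_b)$ form the set $S(b)$ of saddle points of
$$K_b(x,y^*)=K(x,y^*)-\langle x,u^*\rangle+\langle u,y^*\rangle .$$
An internal approximation restricts $K_b$ to a product $P_n\times Q_n$ of finite-dimensional convex sets that do not depend on $b$. We ask whether these sets can be chosen so that the discrete saddle points converge in norm whenever the original problem is well posed.

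For pure minimization this is the Ritz method, which works because it produces a minimizing sequence. Saddle problems are different. If $K(x,y)=\langle x,y\rangle$ on $\ell_2\times\ell_2$ is restricted to $\mathrm{span}(e_1,\dots,e_{n+1})\times\mathrm{span}(e_1,\dots,e_n)$, then every $(te_{n+1},0)$ is a discrete saddle point.

The general theory of such approximations rests on the epi/hypo-convergence of Attouch and Wets [2], [3]. Wright [18] applied it to internal approximations in reflexive spaces, and Bagh [4] took up the nonreflexive case by means of slice convergence. These works identify weak or weak\* limits of discrete saddle points, when such limits exist. The classical results on norm convergence assume more, for instance a discrete inf–sup condition [5] or A-properness [7]. Other methods change the problem, by regularization [8] or by residual minimization [14].

There are also real obstructions. Arendt, Chalendar and Eymard [1, Theorem 3.2] proved that a well-posed linear problem on a separable reflexive space has a convergent Petrov–Galerkin approximation only if the space has a finite-dimensional decomposition. For nonlinear maps on Hilbert space, a topological obstruction to discretization is given in [9], where it is avoided by assuming strong monotonicity.

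Bagh formulates internal approximation with convex *sets* instead of subspaces. We show that this freedom is enough to answer the question affirmatively, in all Banach spaces and for every separable family of data. To our knowledge this is new even in Hilbert space.

Our basic result, Theorem 1.3, assumes no well-posedness at all. Given finitely many exact saddle points $z_0\in S(b_0)$ and a tolerance $\tau>0$, it provides polytopes with the following property. For every datum $b$, every discrete solution $z$, each given pair $(b_0,z_0)$ and every $\theta\in(0,1]$, there is an exact saddle point $z'\in S(b')$ with
$$\|z'-z\|\le\theta\|z-z_0\|+\tau,\qquad \|b'-b\|\le \frac{60}{\theta}\|b-b_0\|+\tau .$$
From this we deduce stability and convergence in Section 1. In Section 2 we determine, for infinite-dimensional spaces, the exponent that governs how large such polytopes must be. The general construction is an existence proof and uses exact saddle points for auxiliary data. In Section 3, under additional regularity of $K$, we replace the polytopes by weighted sums of balls of prescribed trial spaces.

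Several ingredients have known ancestors. Lemma 1.1 is a variant of the Brøndsted–Rockafellar theorem [6], close to Simons' quasidensity [17]. Testing against points of the graph of $S$ is Minty's device. Enlarging a game by responses to its strategies recalls the double oracle method [12]. Compact convex sets with quickly decreasing widths were used to build retractions in [10]. Our main step is to add *damped* responses at geometrically decreasing scales, so that later additions cannot undo the effect of earlier ones.

**• Preliminaries.** Throughout, $X$ and $Y$ are real Banach spaces and $F:X\times Y\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (lsc). The solution space $Z=X\times Y^*$ carries the maximum norm, with unit ball $\mathcal B$. The data space $W=X^*\times Y$ carries the sum norm. For $b=(u^*,u)$ and $z=(x,y^*)$ we write $\langle b,z\rangle=\langle x,u^*\rangle+\langle u,y^*\rangle$.

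The sets
$$C=\{x:\ F(x,u)<\infty\text{ for some }u\},\qquad D=\{y^*:\ F^*(u^*,y^*)<\infty\text{ for some }u^*\}$$
are nonempty and convex, and $K$ is finite and convex-concave on $C\times D$. We have $\sup K_b(x,\cdot)=F(x,u)-\langle x,u^*\rangle$ and $\inf K_b(\cdot,y^*)=\langle u,y^*\rangle-F^*(u^*,y^*)$. Therefore
$$(x,y^*)\in S(u^*,u)\iff (u^*,y^*)\in\partial F(x,u).\tag{0.1}$$
In particular $S(b)\subset C\times D$. We put $\operatorname{gph}S=\{(b,z):z\in S(b)\}$ and $\operatorname{dom}S=\{b:S(b)\neq\emptyset\}$. The problem is *well posed at $b$* if $S(b)$ is nonempty and bounded and
$$\omega_b(\delta)=\sup\{\operatorname{dist}(z',S(b)):\ z'\in S(b'),\ \|b'-b\|\le\delta\}\to0\quad\text{as }\delta\to0 .$$

For $\zeta=(\xi,\eta^*)$ and $w=(x,y^*)$ in $C\times D$, let
$$\Delta_b(\zeta,w)=K_b(\xi,y^*)-K_b(x,\eta^*).$$
This function is convex in $\zeta$, and $\Delta_b(\zeta,w)=\Delta_{b'}(\zeta,w)+\langle b'-b,\zeta-w\rangle$. Moreover $\Delta_{b'}(z',w)\le0$ when $z'\in S(b')$. Hence, for $(b_0,z_0),(b',z')\in\operatorname{gph}S$ and $0<\lambda<1$,
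$$\Delta_b\big((1-\lambda)z_0+\lambda z',w\big)\le(1-\lambda)\langle b_0-b,z_0-w\rangle+\lambda\langle b'-b,z'-w\rangle.\tag{0.2}$$

An *internal approximation* is a product $P\times Q$ of nonempty finite-dimensional convex sets $P\subset C$ and $Q\subset D$. A *discrete solution* for $b$ is a saddle point of $K_b$ on $P\times Q$.

The approximation is *finite* if it is given as $\operatorname{conv}A\times\operatorname{conv}B$ with $A$ and $B$ finite. In that case we admit a second kind of discrete solution: the pair of barycenters of optimal mixed strategies in the matrix game $(K_b(x,y^*))_{x\in A,\,y^*\in B}$. Solutions of this kind always exist, even if $K$ is not lsc in $x$. Our positive results hold for both kinds. In either case, a discrete solution $z$ is the barycenter of a finitely supported probability measure $\mu$ on $P\times Q$ such that
$$\int\Delta_b(\zeta,w)\,d\mu(w)\ge0\qquad\forall\zeta\in A\times B.\tag{0.3}$$
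Indeed, take the Dirac measure at $z$, or the product of the two strategies.

Let $G\subset\operatorname{gph}S$ be finite and nonempty, and let $\kappa\ge1$ and $\tau>0$. An internal approximation is *$(\kappa,\tau)$-stable around $G$* if, for each $(b_0,z_0)\in G$, it contains $z_0$ and has the following property. For every $b\in W$, every discrete solution $z$ for $b$ and every $\theta\in(0,1]$, there is $(b',z')\in\operatorname{gph}S$ with
$$\|z'-z\|\le\theta\|z-z_0\|+\tau,\qquad\|b'-b\|\le\frac\kappa\theta\|b-b_0\|+\tau.\tag{0.4}$$

We use Ekeland's principle and the subdifferential sum rule freely (see [15]). We also need three known results. Recall that a space has *type* $p\in[1,2]$ if, for some constant $T$, one has $\mathbb E\|\sum\varepsilon_iz_i\|^p\le T^p\sum\|z_i\|^p$ for all finite families $(z_i)$, where the $\varepsilon_i$ are independent random signs.

**Theorem 0.1.** (Kenderov; see Ch. 2 of [15].) *A maximal monotone operator on a reflexive space is single-valued and norm-to-norm upper semicontinuous at each point of a dense $G_\delta$ subset of the interior of its domain.*

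**Theorem 0.2.** (Maurey [16].) *Let $E$ have type $p>1$, and let $q=p/(p-1)$. There is $c_0$, depending only on $p$ and the type constant, with the following property. For $M\ge2$ and $a,\delta>0$, the convex hull of at most $M$ vectors of norm at most $a$ can be covered by at most $M^{c_0(a/\delta)^q}$ balls of radius $\delta$.*

**Theorem 0.3.** (Dvoretzky; Maurey–Pisier [11]; see [13].) *Let $E$ be infinite-dimensional, and let $p$ be the supremum of its types. For every $n$, the space $E$ contains $2$-isomorphic copies of $\ell_2^n$ and of $\ell_p^n$.*

**1. Stability and convergence.** We begin with two lemmas. The first solves the problem approximately on a small ball around an arbitrary point of $C\times D$.

**Lemma 1.1.** *Let $b_0\in W$, $v\in C\times D$, $r>0$ and $\varepsilon>0$. There is $(b',z')\in\operatorname{gph}S$ such that*
$$\|z'-v\|\le r,\qquad\langle b'-b_0,z'-v\rangle\le-\tfrac34r\|b'-b_0\|+\varepsilon .$$

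*Proof.* Write $v=(a,a^*)$ and $b_0=(u_0^*,u_0)$. Put $s=7r/8$, and choose $0<\delta\le r/8$ with $2s\delta\le\varepsilon$. Let $\iota$ be the indicator function of the closed ball in $X$ with center $a$ and radius $s$. Consider the lsc convex function
$$\varphi(x,u)=F(x,u)-\langle x,u_0^*\rangle-\langle u,a^*\rangle+\iota(x)+s\|u-u_0\|.$$
It is proper because $a\in C$. Since $a^*\in D$, there is $x^*$ with $F^*(x^*,a^*)<\infty$. Then $F(x,u)-\langle u,a^*\rangle\ge\langle x,x^*\rangle-F^*(x^*,a^*)$, so $\varphi$ is bounded below.

By Ekeland's principle, some $(x',u')$ minimizes $\varphi(x,u)+\delta\|x-x'\|+\delta\|u-u'\|$. All terms other than $F$ are finite and continuous at any point $(a,u)\in\operatorname{dom}F$. The sum rule therefore gives
$$(u'^*,y'^*)\in\partial F(x',u'),\qquad n^*\in\partial\iota(x'),\qquad j^*\in\partial\|\cdot\|(u'-u_0)$$
such that
$$\|u'^*-u_0^*+n^*\|\le\delta,\qquad\|y'^*-a^*+sj^*\|\le\delta .$$
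Put $b'=(u'^*,u')$ and $z'=(x',y'^*)$. Then $z'\in S(b')$ by (0.1), and $\|z'-v\|\le s+\delta\le r$. Since $\langle x'-a,n^*\rangle=s\|n^*\|$ and $\langle u'-u_0,j^*\rangle=\|u'-u_0\|$, we get
$$\langle x'-a,u'^*-u_0^*\rangle\le-s\|n^*\|+s\delta\le-s\|u'^*-u_0^*\|+2s\delta,$$
$$\langle u'-u_0,y'^*-a^*\rangle\le-(s-\delta)\|u'-u_0\|.$$
Adding these inequalities proves the lemma, because $s-\delta\ge3r/4$. $\square$

We call such a pair $(b',z')$ a *response* to $(b_0,v,r,\varepsilon)$.

**Lemma 1.2.** *Let $(b_0,z_0)\in\operatorname{gph}S$, let $(b',z')$ be a response to $(b_0,v,r,\varepsilon)$, and let $0<\lambda<1$. Suppose that $b\in W$ and $z\in Z$ satisfy $\|z-v\|\le r/4$ and*
$$(1-\lambda)\langle b_0-b,z_0-z\rangle+\lambda\langle b'-b,z'-z\rangle\ge-\lambda\varepsilon.\tag{1.1}$$
*If $\frac54r\le\rho\le\min\{\frac52r,\|z-z_0\|\}$, then*
$$\|z'-z\|\le\rho,\qquad\|b'-b\|\le\frac5\lambda\,\frac{\|b-b_0\|\,\|z-z_0\|}{\rho}+\frac{4\varepsilon}r .$$

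*Proof.* Clearly $\|z'-z\|\le5r/4\le\rho$. Put $e=\|b-b_0\|$, $E=\|z-z_0\|$ and $d=\|b'-b_0\|$. Then
$$\begin{aligned}\langle b'-b,z'-z\rangle&=\langle b'-b_0,z'-v\rangle+\langle b'-b_0,v-z\rangle+\langle b_0-b,z'-z\rangle\\&\le-\tfrac12rd+\varepsilon+\tfrac54re .\end{aligned}$$
By (1.1), $\frac12rd\le\frac{1-\lambda}\lambda eE+\frac54re+2\varepsilon$. Using $1/r\le5/(2\rho)$ and $1\le E/\rho$, we obtain
$$\|b'-b\|\le d+e\le\frac{2(1-\lambda)}{\lambda}\frac{eE}r+\frac72e+\frac{4\varepsilon}r\le\Big(\frac5\lambda-5+\frac72\Big)\frac{eE}\rho+\frac{4\varepsilon}r .\qquad\square$$

**Theorem 1.3.** *Let $G\subset\operatorname{gph}S$ be finite and nonempty, let $A_0\subset C$ and $B_0\subset D$ be finite, and let $\tau>0$. There are finite sets $A$ and $B$, with $A_0\subset A\subset C$ and $B_0\subset B\subset D$, such that $\operatorname{conv}A\times\operatorname{conv}B$ is $(60,\tau)$-stable around $G$.*

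*Proof.* For later use we fix any $\lambda\in(0,1/12]$ and obtain the constant $5/\lambda$. The theorem is the case $\lambda=1/12$.

Step 1: The construction. Enlarge $A_0$ and $B_0$ so that $z_0\in A_0\times B_0$ for all $(b_0,z_0)\in G$. We define increasing finite sets $A_k$ and $B_k$, and write $\Omega_k=\operatorname{conv}A_k\times\operatorname{conv}B_k$. Choose $r_0>0$ with $r_0\ge\operatorname{diam}\Omega_0$, and put $r_k=2^{-k}r_0$. Let $m\ge0$ be the least integer with $\frac54r_m\le\tau$.

Suppose that $\Omega_k$ is defined and $k\le m$. It is compact, so it has a finite $r_k/12$-net $\mathcal N_k\subset\Omega_k$. For each $(b_0,z_0)\in G$ and each $v\in\mathcal N_k$, choose a response $(b',z')$ to $(b_0,v,r_k,\tau r_k/4)$ and form the point
$$\zeta=(1-\lambda)z_0+\lambda z'\in C\times D.\tag{1.2}$$
Adjoin the first components of these points to $A_k$ and the second components to $B_k$. This defines $A_{k+1}$ and $B_{k+1}$. Finally, put $A=A_{m+1}$ and $B=B_{m+1}$.

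Step 2: Later stages change the set only slightly. The point (1.2) differs from $(1-\lambda)z_0+\lambda v\in\Omega_k$ by $\lambda(z'-v)$, which has norm at most $\lambda r_k$. The set $\Omega_k+\lambda r_k\mathcal B$ is a product of convex sets, so it contains $\Omega_{k+1}$. Summing over the stages gives
$$\Omega_{m+1}\subset\Omega_k+2\lambda r_k\mathcal B\subset\Omega_k+\tfrac16r_k\mathcal B\qquad(0\le k\le m).\tag{1.3}$$
Thus every point of $\Omega_{m+1}$ lies within $r_k/4$ of $\mathcal N_k$, for every $k\le m$.

Step 3: Stability. Let $z$ be a discrete solution for $b$, let $(b_0,z_0)\in G$, and let $\theta\in(0,1]$. Put $E=\|z-z_0\|$ and $\rho=\theta E+\tau$. If $\rho\ge E$, then $(b',z')=(b_0,z_0)$ satisfies (0.4).

Otherwise $\tau\le\rho<E\le\frac76r_0$ by (1.3). Hence there is $k\le m$ with $\frac54r_k\le\rho\le\frac52r_k$. Choose $v\in\mathcal N_k$ with $\|z-v\|\le r_k/4$, and let $(b',z')$ be the response selected at stage $k$ for $(b_0,z_0)$ and $v$.

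The corresponding point (1.2) belongs to $A\times B$. Integrate (0.2) with respect to the measure in (0.3). Since the right side of (0.2) is affine in $w$, we obtain (1.1). Lemma 1.2 now gives $\|z'-z\|\le\rho$ and
$$\|b'-b\|\le\frac5\lambda\|b-b_0\|\frac E\rho+\tau\le\frac5{\lambda\theta}\|b-b_0\|+\tau .\qquad\square$$

**Theorem 1.4.** *Let $\mathcal D$ be a separable subset of $\operatorname{dom}S$. There is an increasing sequence of finite internal approximations with the following property. If $b\in\mathcal D$ and $z_n$ is any discrete solution for $b$ in the $n$-th approximation, then there are $(b_n',z_n')\in\operatorname{gph}S$ such that*
$$\|b_n'-b\|\to0,\qquad\frac{\|z_n'-z_n\|}{1+\|z_n\|}\to0.\tag{1.4}$$
*If $X^*$ and $Y$ are separable, one can take $\mathcal D=\operatorname{dom}S$.*

*Proof.* We may assume $\mathcal D\ne\emptyset$. For each integer $j\ge1$, choose a countable dense subset of
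$$\mathcal D_j=\{b\in\mathcal D:\ S(b)\cap j\mathcal B\ne\emptyset\},$$
and attach to each of its points a saddle point of norm at most $j$. Arrange all the resulting pairs in a sequence $(b^i,z^i)$. By Theorem 1.3, we can choose the $n$-th approximation so that it contains the preceding one and is $(60,1/n)$-stable around $\{(b^i,z^i):i\le n\}$.

Let $b\in\mathcal D_j$ and $\theta\in(0,1]$. Choose $i$ with $\|b-b^i\|\le\theta^2$ and $\|z^i\|\le j$. For $n\ge i$, (0.4) gives
$$\inf_{(b',z')\in\operatorname{gph}S}\Big\{\|b'-b\|+\frac{\|z'-z_n\|}{1+\|z_n\|}\Big\}\le(60+j)\theta+\frac2n .$$
Since $\theta$ is arbitrary, the left side tends to zero. $\square$

**Corollary 1.5.** *In Theorem 1.4, if the problem is well posed at $b\in\mathcal D$, then $\operatorname{dist}(z_n,S(b))\to0$. If $S(b)=\{\bar z\}$ and $e_n=\min_{i\le n}\|b-b^i\|$, then*
$$\|z_n-\bar z\|\le3\,\omega_b\big(120e_n+\tfrac1n\big)+\tfrac2n .$$

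*Proof.* Well-posedness gives $\operatorname{dist}(z_n',S(b))\to0$, so $(z_n')$ is bounded. By (1.4), $(z_n)$ is bounded too, and $\|z_n-z_n'\|\to0$. This proves the first assertion. For the second, apply (0.4) with $\theta=1/2$ and the nearest $b^i$. We get
$$\|z_n-\bar z\|\le\tfrac12\big(\|z_n-\bar z\|+\omega_b(e_n)\big)+\tfrac1n+\omega_b\big(120e_n+\tfrac1n\big),$$
and the estimate follows. $\square$

**Corollary 1.6.** *Let $X$ and $Y$ be separable and reflexive. There is an increasing sequence of finite internal approximations whose discrete solutions converge in norm to the unique saddle point of $K_b$, for every $b$ in a dense $G_\delta$ subset of the interior of $\operatorname{dom}S$.*

*Proof.* Here $Z=W^*$. By (0.1), $S$ is maximal monotone because $\partial F$ is. Apply Theorem 0.1 and Corollary 1.5. $\square$

REMARK. The separability of $\mathcal D$ cannot be omitted. For $K(x,y^*)=\langle x,y^*\rangle$ on $X\times X^*$, the map $S$ is a linear isomorphism, while all norm limits of discrete solutions lie in one separable subspace.

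Nor can well-posedness be weakened to uniqueness in Corollary 1.5, even for minimization in Hilbert space.

**Proposition 1.7.** *Let $X=\ell_2\times\ell_2$ and $Y=\{0\}$. There is an $F$ such that, for every sequence of compact internal approximations, some datum has a unique solution and a sequence of discrete solutions that does not converge to it in norm.*

*Proof.* Let $(w_j)_{j\ge1}$ be dense in the unit sphere $\Sigma$ of $\ell_2$. Put $s_j=(1-2^{-j})w_j$ and $a_j(s)=4^{-j-2}-\frac12\|s-s_j\|^2$. With $(e_j)$ the unit vector basis, define
$$g(s,t)=\tfrac12\|s\|^2+\max\Big\{0,\ \sup_j\big[a_j(s)+\langle e_j,t\rangle\big]\Big\}.$$
This is the supremum of $\frac12\|s\|^2$ and an equi-Lipschitz family of affine functions. It is finite, convex and continuous. Let $F=g^*$, so that $S=\partial g$.

The function $a_j$ is positive at $s_j$, and negative on $\Sigma$ and at every $s_i$ with $i\ne j$. Hence $g$ is affine near $(s_j,0)$, and $S(s_j,0)=\{(s_j,e_j)\}$.

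For $s\in\Sigma$ we have $4^{-j-2}\le\|s-s_j\|^2/16$, so $a_j(s+h)\le\frac12\|h\|^2$ for all $j$ and $h$. Given $h$, $t$ and $J$, the terms with $j\le J$ are negative at $(s+\epsilon h,\epsilon t)$ for small $\epsilon>0$. Therefore
$$0\le g(s+\epsilon h,\epsilon t)-\tfrac12\|s+\epsilon h\|^2\le\tfrac12\epsilon^2\|h\|^2+\epsilon\sup_{j>J}|\langle e_j,t\rangle|.$$
Thus $g$ is Gâteaux differentiable at $(s,0)$, and $S(s,0)=\{(s,0)\}$.

Suppose that, for each of these data, all sequences of minimizers over the compact sets $P_n$ converge in norm to the solution. Let $M_n$ be the set of $s\in\ell_2$ for which the datum $(s,0)$ has a minimizer $(x_1,x_2)$ over $P_n$ with $\|x_2\|\le1/2$. Since $P_n$ is compact and $F$ is lsc, $M_n$ is weakly sequentially closed.

Every point of $\Sigma$ eventually belongs to $M_n$. By Baire's theorem, some $\bigcap_{n\ge N}M_n$ contains a cap $\{s\in\Sigma:\langle s,w\rangle>c\}$ with $w\in\Sigma$ and $c<1$. Choose $j$ with $\langle s_j,w\rangle>c$, and an orthonormal sequence $(f_i)$ orthogonal to $s_j$ and $w$. The points $s_j+(1-\|s_j\|^2)^{1/2}f_i$ lie in the cap and converge weakly to $s_j$. Hence $s_j\in M_n$ for all $n\ge N$. This contradicts convergence to $(s_j,e_j)$. $\square$

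**2. The size of stable approximations.** We now count the points needed in Theorem 1.3. Call $G\subset\operatorname{gph}S$ *normalized* if its projection to $Z$ has diameter at most $1$.

**Theorem 2.1.** *Suppose that $X$ and $Y^*$ have type $p>1$, and let $s>q=p/(p-1)$. There are constants $\kappa$ and $c$, depending only on $s$, $p$ and the type constants, with the following property. For every $F$, every normalized $G$ with $N\ge2$ elements and every $\tau\in(0,1)$, there is a finite internal approximation that is $(\kappa,\tau)$-stable around $G$ and satisfies*
$$|A|,\ |B|\le N^{c\tau^{-s}}.$$

*Proof.* We run the construction of Theorem 1.3 with $r_0=1$, starting from the components of the saddle points in $G$. We choose each net $\mathcal N_k$ of least cardinality $n_k$. The value of $\lambda$ will be fixed below, and the constants $c_0,c_1$ do not depend on it.

A translate of $\Omega_0$ is the convex hull of at most $M_{-1}=N^2$ vectors of norm at most $a_{-1}=1$. At stage $j$, consider $0$ and the displacements $\lambda(z'-v)$ from Step 2. Let $H_j$ consist of all pairs formed by the first component of one such vector and the second component of another, or of the same one. Then $H_j$ has at most $M_j=N^4n_j^2$ elements, each of norm at most $a_j=\lambda r_j$, and
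$$\Omega_k\subset\Omega_0+\sum_{j=0}^{k-1}\operatorname{conv}H_j .$$

Put $t_j=(a_j^q\log M_j)^{1/(q+1)}$ and $\sigma_k=\sum_{j=-1}^{k-1}t_j$. Apply Theorem 0.2 in $Z$ to the summand with index $j$, using the radius $\delta_j=r_kt_j/(24\sigma_k)$. These radii add up to $r_k/24$. A cover of $\Omega_k$ by balls of that radius yields an $r_k/12$-net inside $\Omega_k$ of no greater cardinality. Hence
$$\log n_k\le c_0\sum_{j=-1}^{k-1}\frac{t_j^{q+1}}{\delta_j^q}=c_0\,24^q\,r_k^{-q}\sigma_k^{q+1}.$$
Since $r_k\le1$ and $\sigma_k^{q+1}\ge2\log N$, it follows that
$$\log M_k\le c_1r_k^{-q}\sigma_k^{q+1}.\tag{2.1}$$

Thus $t_k\le\gamma\sigma_k$ with $\gamma=(c_1\lambda^q)^{1/(q+1)}$, and so $\sigma_{k+1}\le(1+\gamma)\sigma_k$. Fix $\lambda\le1/12$ so small that $(1+\gamma)^{q+1}\le2^{s-q}$, and put $\kappa=5/\lambda$. Then (2.1) gives $\log M_k\le2c_12^{ks}\log N$.

Finally, $2^m<5/(2\tau)$ and
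$$|A|,|B|\le N+N\sum_{k=0}^mn_k\le N\prod_{k=0}^mM_k .$$
Summing the geometric series in the exponent completes the proof. $\square$

The next result shows that the exponent cannot be lowered. It applies to arbitrary convex sets, and it bounds their dimension rather than their number of vertices.

**Theorem 2.2.** *Let $X$ and $Y$ be infinite-dimensional. Let $p$ be the supremum of the types common to $X$ and $Y^*$, and let $q\in[2,\infty]$ be its conjugate exponent. Fix $\kappa\ge1$ and $0<\tau\le1/128$. For all sufficiently large $N$, there are an $F$ and a normalized $G$ with $N$ elements such that every internal approximation that is $(\kappa,\tau)$-stable around $G$ has dimension at least*
$$N^{(128\tau)^{-q}/16}\quad\text{if }p>1,\qquad\qquad 2^{N/20}\quad\text{if }p=1 .$$

*Proof.* By Theorem 0.3, one of the spaces $X$, $Y^*$ contains vectors $f_1,\dots,f_{N-1}$ with
$$\tfrac14\|t\|_p\le\Big\|\sum t_kf_k\Big\|\le\tfrac12\|t\|_p .$$
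In Steps 1–3 we assume that this space is $X$.

Step 1: Many separated averages. Let $m=\lfloor(128\tau)^{-q}\rfloor$ if $p>1$, and $m=\lfloor(N-1)/16\rfloor$ if $p=1$. Put $\ell=\lfloor(N-1)/m\rfloor$ and $\delta=m^{-1/q}/16$. Then $\tau\le\delta/8$.

A word in $\{1,\dots,\ell\}^m$ agrees in more than $m/2$ places with at most $2^m\ell^{m/2}$ words. Choosing words greedily and taking their graphs, we obtain a family $\mathcal I$ of
$$M\ge(\ell/4)^{m/2}$$
subsets of $\{1,\dots,N-1\}$. Each has $m$ elements, and any two share at most $m/2$.

For $I\in\mathcal I$, put $v_I=m^{-1}\sum_{k\in I}f_k$. The functional $\sum t_kf_k\mapsto2\delta\sum_{k\in I}t_k$ has norm at most $1/2$. Extend it to $\phi_I\in X^*$ with $\|\phi_I\|\le1$. Then
$$\|v_I\|\le8\delta,\qquad\langle v_I,\phi_I\rangle=2\delta,\qquad\langle v_I,\phi_J\rangle\le\delta\quad(J\ne I).\tag{2.2}$$

Step 2: A linear feasibility problem. By Theorem 0.3, there is a linear map $U:\mathbb R^{\mathcal I}\to Y$ with $\|t\|_2\le\|Ut\|\le2\|t\|_2$. Let $F$ be the indicator function of the closed convex set
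$$\{(x,Ut):\ \langle x,\phi_J\rangle-\delta\le t_J\ \ \forall J\in\mathcal I\}.\tag{2.3}$$
Writing $w=-U^*y^*$, we have $D=\{y^*:w\ge0\}$ and
$$K(x,y^*)=\sum_Jw_J\big(\langle x,\phi_J\rangle-\delta\big)\qquad(y^*\in D).$$
By (0.1), every $(x,0)$ is a saddle point for some datum, and $0\in S(0)$. Let $G$ consist of the pair $(0,0)$ and the points $(f_k,0)$ with suitable data. This set is normalized and has $N$ elements.

Step 3: The dimension. Let $P\times Q$ be $(\kappa,\tau)$-stable around $G$, and let $d=\dim Q$. Then $0\in Q$, and $v_I\in P$ for all $I$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto $U^*(\operatorname{span}Q)$. Its trace is at most $d$, so some basis vector satisfies $\|\Pi e_I\|_2^2\le d/M$.

Take $b=(0,\delta U\Pi e_I)$, so that $\|b\|\le2\delta\sqrt{d/M}$. On $P\times Q$,
$$K_b(x,y^*)=\sum_Jw_J\big(\langle x,\phi_J\rangle-\delta\big)-\delta w_I.\tag{2.4}$$
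By (2.2), $K_b(v_I,y^*)\le0=K_b(x,0)$. Hence $(v_I,0)$ is a discrete solution.

Apply (0.4) with $(b_0,z_0)=(0,0)$ and $\theta=1/32$. We get an exact saddle point $(x',y'^*)\in S(b')$ with
$$\|x'-v_I\|\le\delta/4+\tau,\qquad\|b'\|\le(32\kappa+1)\|b\|+\tau .$$
Feasibility in (2.3) implies $\|b'\|\ge\langle x',\phi_I\rangle-\delta\ge\frac34\delta-\tau$. Since $\tau\le\delta/8$, we conclude that
$$d\ge\frac{M}{16(32\kappa+1)^2}.$$

If $p>1$, then for large $N$ we have $\ell/4\ge N^{1/2}$, and hence $d\ge N^{m/8}$. This gives the first bound, because $m\ge\frac12(128\tau)^{-q}$. If $p=1$, then $\ell\ge16$ and $M\ge2^m$, which gives the second bound for large $N$.

Step 4: The case $f_k\in Y^*$. By Helly's lemma, the functionals of Step 1 are induced by vectors $\phi_I\in Y$ of norm at most $1$. Choose $U$ with values in $X^*$, and put $w_J(x)=-\langle x,Ue_J\rangle$. Define
$$F(x,u)=\begin{cases}\delta\sum_Jw_J(x)&\text{if }w(x)\ge0\text{ and }u=\sum_Jw_J(x)\phi_J,\\+\infty&\text{otherwise.}\end{cases}$$
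Then $K(x,y^*)=-\sum_Jw_J(x)(\langle\phi_J,y^*\rangle-\delta)$ for $w(x)\ge0$. Since $w$ maps $X$ onto $\mathbb R^{\mathcal I}$, the conjugate $F^*$ is the indicator function of
$$\{(Ut,y^*):\ \langle\phi_J,y^*\rangle-\delta\le t_J\ \ \forall J\in\mathcal I\}.$$
Form $G$ from $0$ and the points $(0,f_k)$. Let $\Pi$ project onto $w(\operatorname{span}P)$, and take $b=(\delta U\Pi e_I,0)$. Then $-K_b$ is (2.4) with the variables interchanged, and Step 3 gives the same bound for $\dim P$. $\square$

REMARK. For infinite-dimensional $X$ and $Y$, stable approximations of size polynomial in $N$ therefore exist for all Lagrangians and all fixed tolerances exactly when $X$ and $Y^*$ have nontrivial type. In that case, the infimum of the exponents $s$ for which the conclusion of Theorem 2.1 holds is the number $q$ of Theorem 2.2. For Hilbert spaces it is $2$.

**3. Applications.** In practice one starts from given trial spaces. We first show that the required grading can be imposed directly on such spaces.

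*Prescribed trial spaces*

Let $V_m=X_m\times Y_m^*$, $m\ge1$, be increasing finite-dimensional product subspaces of $Z$ with dense union. Let $U_m=V_m\cap\mathcal B$. For integers $1\le m_0<m_1<\cdots$, put
$$\Omega_n=\sum_{k=n}^{3n}2^{2n-k}U_{m_k}.\tag{3.1}$$
These sets form an increasing sequence of products of compact convex sets. In the next theorem, the Lagrangian and the data influence them only through the growth required of $(m_k)$.

**Theorem 3.1.** *Suppose that $K$ is finite on $Z$ and Lipschitz on bounded sets, and let $\mathcal D\subset\operatorname{dom}S$ be separable. There is a function $\psi:\mathbb N\to\mathbb N$ with the following property. If $m_{k+1}\ge\psi(m_k)$ for all large $k$, then for every $b\in\mathcal D$, any saddle points $z_n$ of $K_b$ on the sets (3.1) satisfy the conclusion of Theorem 1.4. In particular, $\operatorname{dist}(z_n,S(b))\to0$ if the problem is well posed at $b$.*

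*Proof.* Here $C\times D=Z$, and discrete saddle points exist by the minimax theorem. Let $(b^i,z^i)$ be the sequence from the proof of Theorem 1.4, and let $\lambda=1/32$.

Step 1: The function $\psi$. Fix $m\ge1$ and put $\varepsilon_m=2^{-m}/m$. Let $L_m\ge1$ be a Lipschitz constant for $\Delta_b(\cdot,z)$ on $2^{m+5}\mathcal B$, valid for all $\|b\|\le m$ and $z\in2^{m+5}\mathcal B$. Choose a finite $2^{-m}$-net of $2^{m+1}U_m$.

For each $i\le m$, each $v$ in this net and each integer power of two $r\in[2^{-m},2^{m+3}]$, fix a response $(b',z')$ to $(b^i,v,r,\varepsilon_m)$ and form $\zeta=(1-\lambda)z^i+\lambda z'$. Choose $\psi(m)$ so that these finitely many points $\zeta$, and also $z^1,\dots,z^m$, lie within
$$\eta_m=\min\{2^{-m-3},\ \lambda\varepsilon_m/L_m\}$$
of $V_{\psi(m)}$.

Step 2: Stability. Fix $b$ and $i$. Let $n\ge\max\{i,\|b\|,\|z^i\|\}$ be so large that $m_{k+1}\ge\psi(m_k)$ for all $k\ge n-1$. Note that $m_k\ge n$ for these $k$. We claim that every saddle point $z$ of $K_b$ on $\Omega_n$ satisfies (0.4) with $(b_0,z_0)=(b^i,z^i)$, $\kappa=160$ and $\tau=20/n$.

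Put $E=\|z-z^i\|$, $\rho=\theta E+20/n$ and $s_k=2^{2n-k}$. As before, we may assume $\rho<E$. Then $20\cdot2^{-n}\le\rho\le20\cdot2^n$, so $10s_k\le\rho\le20s_k$ for some $k$ with $n\le k<3n$. Set
$$m=m_k,\qquad r=8s_k,\qquad\Omega'=\sum_{j=n}^ks_jU_{m_j}.$$
There is $w\in\Omega'$ with $\|z-w\|\le s_k$. Since $\Omega'\subset2^{m+1}U_m$, there is a net point $v$ with $\|v-w\|\le2^{-m}\le s_k$. Thus $\|z-v\|\le r/4$. Let $(b',z')$ and $\zeta$ be the objects attached to $m,i,v,r$ in Step 1.

Choose $\tilde\zeta\in V_{m_{k+1}}$ within $\eta_m$ of $\zeta$, and $\tilde z\in V_{m_n}$ within $2^{-n-3}$ of $z^i$. Since $\|\tilde z\|\le n+1\le2^n$, we have $\tilde z\in\Omega'$. Hence $w'=(1-\lambda)\tilde z+\lambda w\in\Omega'$. Moreover,
$$\|\tilde\zeta-w'\|\le2\cdot2^{-n-3}+\lambda(r+s_k)\le\big(\tfrac14+\tfrac9{16}\big)s_{k+1}.$$
Therefore $\tilde\zeta\in\Omega'+s_{k+1}U_{m_{k+1}}\subset\Omega_n$, and so $\Delta_b(\tilde\zeta,z)\ge0$.

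The points $\zeta$, $\tilde\zeta$ and $z$ lie in $2^{m+5}\mathcal B$, so $\Delta_b(\zeta,z)\ge-\lambda\varepsilon_m$. By (0.2), condition (1.1) holds. Since $4\varepsilon_m/r\le4/n$, Lemma 1.2 proves the claim. The arguments of Theorem 1.4 and Corollary 1.5 now apply with these constants. $\square$

*Linear problems without the approximation property*

Let $K(x,y^*)=\langle\Lambda x,y^*\rangle$, where $\Lambda:X\to Y$ is an isomorphism and $X^*$ is separable. The saddle point equations are $\Lambda x=-u$ and $\Lambda^*y^*=u^*$, and the problem is well posed at every datum. Theorem 3.1 gives one sequence of convex trial sets on which both unknowns converge in norm for all data. This includes separable reflexive spaces without the approximation property, where no choice of subspaces succeeds [1].

*Mixed methods in Hilbert space*

The large dimensions of Section 2 can be avoided for smooth, well-conditioned problems with bilinear coupling. Let $X$ and $Y$ be Hilbert spaces, and let
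$$K(x,y)=g(x)-h(y)+\langle\Lambda x,y\rangle ,$$
with $g$ and $h$ convex and differentiable. This is the form of Lagrangian whose internal approximations are studied in [4] and [18]. In this subsection $X\times Y$ carries its Hilbert norm. Put
$$\Phi(x,y)=g(x)+h(y),\qquad J(x,y)=(\Lambda^*y,-\Lambda x),\qquad T=\nabla\Phi+J .$$
Then $S=T^{-1}$.

Let $V_0=X_0\times Y_0$ be *any* product of finite-dimensional subspaces. Define
$$V_k=V_0+JV_0+\dots+J^kV_0 .$$
Each $V_k$ is again a product, and we let $U_k$ be the product of the unit balls of its two factors. For $R>0$ and $m\ge1$, put
$$\Omega=\sum_{k=0}^m2^{-k}R\,U_k .$$
This set does not depend on $g$ or $h$, and its dimension is at most $(m+1)\dim V_0$.

**Theorem 3.2.** *Suppose that $\nabla\Phi$ is $L$-Lipschitz, that $\|\Lambda\|\le L$, and that $\|Tz-Tz'\|\ge\alpha\|z-z'\|$ for all $z,z'$, where $\alpha>0$. If $\bar z\in S(b)$ and $z$ is a saddle point of $K_b$ on $\Omega$, then*
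$$\|z-\bar z\|\le c\big(\operatorname{dist}(\bar z,RU_0)+2^{-m}R\big),$$
*where $c$ depends only on $L/\alpha$.*

*Proof.* Let $v$ be the point of $RU_0$ nearest to $\bar z$. Put $e=\|v-\bar z\|$, $E=\|z-\bar z\|$ and $r_k=2^{-k}R$. Let $\Pi_k$ be the orthogonal projection onto $V_k$.

We have $\langle Tz-b,\zeta-z\rangle\ge0$ for all $\zeta\in\Omega$. For $1\le k\le m$, take $\zeta=v-r_kw$, where $w$ ranges over the unit ball of $V_k$. Since $T$ is $2L$-Lipschitz and $b=T\bar z$, this gives
$$r_k\|\Pi_k(Tz-b)\|+\langle Tz-b,z-\bar z\rangle\le\langle Tz-b,v-\bar z\rangle\le2LEe .$$
Both terms on the left are nonnegative. Put $\xi=\nabla\Phi(z)-\nabla\Phi(\bar z)$. As $J$ is skew, the Baillon–Haddad inequality yields
$$\|\xi\|^2\le L\langle\xi,z-\bar z\rangle=L\langle Tz-b,z-\bar z\rangle\le2L^2Ee .$$

The vector $z-\bar z$ lies within $e+3r_k$ of $V_{k-1}$, so $J(z-\bar z)$ lies within $L(e+3r_k)$ of $V_k$. Splitting $Tz-b=\xi+J(z-\bar z)$ along $V_k$ and its orthogonal complement, we get
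$$\alpha E\le\frac{2LEe}{r_k}+L\sqrt{2Ee}+L(e+3r_k).\tag{3.2}$$

If $r_1<4Le/\alpha$, the assertion follows from $E\le e+\operatorname{diam}\Omega\le e+6R$. Otherwise, take the largest $k\le m$ with $r_k\ge4Le/\alpha$. Then $r_k\le8Le/\alpha+r_m$. The first term on the right of (3.2) is at most $\alpha E/2$, and the second is at most $\alpha E/4+2L^2e/\alpha$. Absorbing the terms in $E$ completes the proof. $\square$

*Optimal control with state constraints*

Let $X=L^2[0,1]$ be the control space, and let $\Lambda:X\to Y=C[0,1]$ be a continuous linear control-to-state map. Let $f$ be a proper convex lsc cost, and let $M\subset C[0,1]$ be a nonempty closed convex set of admissible states. Put $F(x,u)=f(x)$ if $\Lambda x-u\in M$, and $F(x,u)=+\infty$ otherwise.

The multipliers are measures, and their space is neither reflexive nor separable. The data space $L^2[0,1]\times C[0,1]$ is nevertheless separable. Theorem 1.4 therefore provides one sequence of finite families of controls and measures that is stable for all data in $\operatorname{dom}S$, with the multipliers measured in total variation. If the controls or the constraints lie in $L^\infty$, as in the applications of [4], the same conclusion holds for every separable family of such data.
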